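\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sd}{\mathsf{d}}

\begin{document}
\title{Large Deviations of Degree-Normalized Particle Systems\\ on Directed and Undirected Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study particles on a random graph, each driven by the average of a bounded Lipschitz interaction over itself and its neighbors. The graph is an inhomogeneous Erd\H{o}s--R\'enyi graph, directed or undirected, sparse or dense. Its kernel is positive and continuous, its edge probabilities stay away from one, and its mean degree diverges at any rate. The vertex labels are nonrandom and equidistribute to a fully supported law on a compact space. We prove a Large Deviation Principle for the empirical measure of the paths on a finite time interval, and we identify the rate function as the value of an explicit convex problem on path space. We also treat additive white noise with variance inversely proportional to the mean degree, where noise and graph both contribute to the rate. For arbitrary random graphs, an infinitely nested empirical measure satisfies a Large Deviation Principle if and only if all of the noiseless systems do. An example shows that the single level of nesting used in earlier work is not enough.
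\end{abstract}

\section{Particle Systems Driven by Graph Disorder}

A large network of neurons or oscillators may behave atypically because of an unusual realization of its noise, or because of an unusual realization of its wiring. This paper computes the exponential cost of the second mechanism, and then treats the scale on which the two compete.

When the noise has fixed intensity and the mean degree diverges, the disorder of the graph does not appear in the rate function. This was shown for diffusions by Coppini, Dietert and Giacomin \cite{CDG} and by Oliveira and Reis \cite{OR}; see \cite{Mac24} for jump processes on sparse graphs. Vanishing noise in all-to-all networks is treated in \cite{BC,Orr}. For bounded mean degree there is a separate theory, based on the local topology \cite{BoCa,BOPR}. For noiseless systems on dense graphs, Dupuis and Medvedev \cite{DM} extend the cut-norm Large Deviation Principle (LDP) of Chatterjee and Varadhan \cite{CV} and push it forward to the dynamics. Their interaction is divided by the number of particles. They discuss sparse graphs in their Section 7, where the obstacle is the compactness needed for the upper bound. Cut-metric compactness in the relevant $L\log L$ class is studied in \cite{Meh}. However, once the interaction is divided by the actual degree, the dynamics is no longer continuous in the cut norm: a negligible number of edges can steer every vertex of small degree.

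The closest work is that of MacLaurin \cite{Mac}, whose model we adopt. That paper states an LDP for the degree-normalized system on sparse directed graphs with vertices on a circle. Following Tanaka \cite{Tan}, it pushes forward a nested empirical measure, which records the initial state of each particle together with the distribution of the initial states of its neighbors. The rate function is given implicitly, through the push-forward map. Unfortunately the limit of this measure does not determine the limit of the dynamics. Proposition \ref{P:counter} below contradicts Theorems 2.1(iii) and 2.2 of \cite{Mac}, from which the Erd\H{o}s--R\'enyi result, Theorem 2.3 there, is deduced. We therefore use no result of \cite{Mac}. We do owe to it the nesting strategy and the form `mean degree minus exponential of an entropy' for the cost of a single vertex.

Our main result, Theorem \ref{T:path}, is an LDP for the paths on inhomogeneous Erd\H{o}s--R\'enyi graphs with a positive continuous kernel, equidistributed labels and diverging mean degree. It contains the setting of \cite{Mac}, and it also covers undirected graphs, dense graphs and general compact label spaces. The rate function is written directly on path space, in both a primal and a dual form, and its domain is identified exactly. Under the same assumptions, Theorem \ref{T:nested} gives the LDP for an infinitely nested empirical measure, and Theorem \ref{T:noise} adds noise whose variance is inversely proportional to the mean degree. Theorem \ref{T:transfer} shows that, for any random graph, an LDP for the infinitely nested measure is necessary as well as sufficient for all noiseless systems to satisfy one.

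The method uses neither graph limits nor independence of the rows of the adjacency matrix. For the upper bound, the equations of motion make certain edge sums vanish identically. We combine this with a union bound over colorings of the vertices, a device familiar from cut-norm concentration. For the lower bound we plant a block model. The difficulty is that a positive fraction of the particles may lose almost all of their edges, and then follow a minority too small to be seen in the empirical measure. We build this minority in layers whose edge weights increase geometrically, so that influence travels essentially one way even when the edges are undirected.

The infinitely nested space is not new. It is analogous to the universal type space of Mertens and Zamir \cite{MZ} and to the iterated degree measures of Greb\'ik and Rocha \cite{GR}. Its metric is a discounted Weisfeiler--Lehman distance \cite{Chen,BWW}, and our proof that particle systems separate its points adapts the argument for message passing networks in \cite{Chen,Bok}.

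Section 2 states the results. Section 3 proves Theorems \ref{T:path} and \ref{T:nested}, Section 4 proves Theorem \ref{T:noise}, and Section 5 proves Theorem \ref{T:transfer} and Proposition \ref{P:counter}.

\subsection{Notation}

For a Polish space $\cX$, we write $\cP(\cX)$ for the Borel probability measures with the weak topology, and $C_b(\cX)$ for the bounded continuous functions. Metrics are denoted by $\sd$, and the associated Wasserstein distance of order one by $d_W$. For a probability measure $\alpha$ and a finite measure $m$, put $\cR(\alpha\|m)=\int\log(d\alpha/dm)\,d\alpha$ if $\alpha\ll m$, and $\cR(\alpha\|m)=\infty$ otherwise. The horizon $T>0$ is fixed, and $\|\cdot\|_2$ is the norm of $L^2=L^2([0,T],\RR^d)$. The symbol $\omega(\epsilon)$ denotes a quantity that tends to zero with $\epsilon$; it may change from line to line.

Random elements $\mu^n$ satisfy an LDP with speed $s_n\to\infty$ and lower semicontinuous rate function $H$ if, for all Borel sets $A$,
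\[
-\inf_{A^\circ}H\le\varliminf_{n\to\infty}s_n^{-1}\log\PP(\mu^n\in A)\le\varlimsup_{n\to\infty}s_n^{-1}\log\PP(\mu^n\in A)\le-\inf_{\bar A}H .
\]
The rate function is good if its level sets are compact. For an exponentially tight sequence and a lower semicontinuous $H$, the LDP with a good rate function follows from the local bounds
\begin{equation}\label{e:local}
\inf_{O\ni\mu}\varlimsup_{n\to\infty}s_n^{-1}\log\PP(\mu^n\in O)\le-H(\mu)\le\inf_{O\ni\mu}\varliminf_{n\to\infty}s_n^{-1}\log\PP(\mu^n\in O),
\end{equation}
where $O$ runs over open sets \cite[Theorem 4.1.11 and Lemma 1.2.18]{DZ}.

\section{Statement of Problem and Main Results}

Let $I_n$ be a set of $N=N_n\to\infty$ particles. Particle $j$ has a label $\theta^j$ in a compact metric space $\cS$. The label may depend on $n$, and it encodes the position and the initial condition. The variable $w^{jk}\in\{0,1\}$ equals one if $k$ acts on $j$. We always take $w^{jj}=1$, and we put $\kappa^j=\sum_kw^{jk}$.

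A \emph{system} consists of a dimension $d$, a continuous map $U:\cS\to\RR^d$, and a map $F:\RR^d\times\RR^d\to\RR^d$ that is bounded by some $M$ and is $L$-Lipschitz in each variable for some $L>0$. The dynamics is
\begin{equation}\label{e:ode}
\frac{du^j}{dt}=\frac1{\kappa^j}\sum_{k\in I_n}w^{jk}F\big(u^j(t),u^k(t)\big),\qquad u^j(0)=U(\theta^j).
\end{equation}
In \cite{Mac}, $F(u,u')=G(u)+f(u,u')$. Let $\cY$ be the compact set of all $(\theta,u)\in\cS\times C([0,T],\RR^d)$ such that $u(0)=U(\theta)$ and $u$ is $M$-Lipschitz. We study
\[
\hat\mu^n_T=N^{-1}\sum_{j\in I_n}\delta_{(\theta^j,u^j)}\in\cP(\cY).
\]
The labels can be dropped afterwards by the contraction principle.

Put $\cV_0=\cS$ and $\cV_{m+1}=\cS\times\cP(\cV_m)$. Forgetting the innermost level maps $\cV_{m+1}$ to $\cV_m$. Let $\cV$ be the projective limit. It is compact, and its points are the pairs $x=(\theta_x,\alpha_x)\in\cS\times\cP(\cV)$; see Lemma \ref{L:V}. The \emph{types} $x^j\in\cV$ of the particles are defined, level by level, by the first of the equations
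\[
x^j=\Big(\theta^j,\frac1{\kappa^j}\sum_kw^{jk}\delta_{x^k}\Big),\qquad \hat\mu^n_\infty=N^{-1}\sum_{j\in I_n}\delta_{x^j}\in\cP(\cV).
\]

\begin{theorem}\label{T:transfer}
(i) For every system there is a continuous map $\psi:\cV\to\cY$ such that $\hat\mu^n_T=\hat\mu^n_\infty\circ\psi^{-1}$ for all $n$, all labels and all graphs.

(ii) Let the labels and the graph have an arbitrary joint law, and let $s_n\to\infty$. Then $\hat\mu^n_\infty$ satisfies an LDP with speed $s_n$ if and only if, for every system $(d,U,F)$, $\hat\mu^n_T$ satisfies an LDP with speed $s_n$.
\end{theorem}

When the labels are the initial conditions, the nested measure of \cite{Mac} is the image $\hat\mu^n_1\in\cP(\cV_1)$ of $\hat\mu^n_\infty$. It cannot replace $\hat\mu^n_\infty$ in the theorem.

\begin{proposition}\label{P:counter}
There are a system, nonrandom labels with pairwise distinct initial conditions, and nonrandom graphs with the following properties. The measures $\hat\mu^n_1$ converge, and so satisfy an LDP with a good rate function at every speed. The empirical measures of the paths have two distinct limit points, and satisfy no LDP at any speed.
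\end{proposition}

A compact topology that refines a Hausdorff topology coincides with it. Theorem 2.1(iii) of \cite{Mac} would therefore make the path measure a weakly continuous function of $\hat\mu^n_1$, which the proposition excludes.

\subsection{Large Deviations on Erd\H{o}s--R\'enyi Graphs}

We make three assumptions.
\begin{itemize}
\item[(A1)] The labels are nonrandom, $N^{-1}\sum_j\delta_{\theta^j}\to\lambda$ weakly, and the support of $\lambda$ is $\cS$.
\item[(A2)] For $j\ne k$, $\PP(w^{jk}=1)=\rho_n\cC(\theta^j,\theta^k)$, where $\cC:\cS^2\to(0,\infty)$ is continuous, $N\rho_n\to\infty$, $\rho_n\to\rho\ge0$ and $\rho\max\cC<1$.
\item[(A3)] Either the graph is \emph{directed}, meaning that all the $w^{jk}$ are independent, or it is \emph{undirected}, meaning that $\cC$ is symmetric, $w^{jk}=w^{kj}$, and distinct unordered pairs are independent.
\end{itemize}
Put $\beta=1$ in the directed case and $\beta=\frac12$ in the undirected case. The speed is
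\[
s_n=N^2\rho_n .
\]
The sparse case is $\rho=0$. Assumption (A1) holds for almost every realization of independent labels with a fully supported law $\lambda$.

For $h\in\RR$, $a\ge0$ and $c\in[\min\cC,\max\cC]$, define the pair of Legendre transforms
\begin{align*}
\Lambda(h,c)&=c(e^h-1), & \ell(a,c)&=a\log\frac ac-a+c &&\text{if }\rho=0,\\
\Lambda(h,c)&=\frac1\rho\log\big(1+\rho c(e^h-1)\big), & \ell(a,c)&=a\log\frac ac+\frac{1-\rho a}{\rho}\log\frac{1-\rho a}{1-\rho c} &&\text{if }\rho>0,
\end{align*}
with $0\log0=0$, and $\ell(a,c)=\infty$ if $\rho a>1$.

The next definitions will be used on three different spaces. Let $\cX$ be a complete separable metric space with a continuous label map $x\mapsto\theta_x\in\cS$. Let $R$, the \emph{residual}, be a bounded continuous map from $\cX^2$ to a separable Hilbert space $\mathbb H$. For $\mu\in\cP(\cX)$, a finite measure $\Pi$ on $\cX^2$ and a bounded Borel function $h$ on $\cX^2$, put
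\begin{align*}
J(\Pi|\mu)&=\iint\ell\Big(\frac{d\Pi}{d\mu^{\otimes2}}(x,y),\cC(\theta_x,\theta_y)\Big)\mu(dx)\mu(dy),\\
\Lambda_\mu(h)&=\iint\Lambda\big(h(x,y),\cC(\theta_x,\theta_y)\big)\mu(dx)\mu(dy),
\end{align*}
with $J(\Pi|\mu)=\infty$ unless $\Pi\ll\mu^{\otimes2}$. One should think of $\Pi$ as the distribution of the edges. Call $\Pi$ \emph{balanced} if $\int_{A\times\cX}R\,d\Pi=0$ for every Borel set $A$. Call it \emph{admissible} if it is balanced and, in the undirected case, also symmetric. The \emph{graph cost} of $\mu$ is
\begin{equation}\label{e:G}
\cG(\mu)=\beta\min\big\{J(\Pi|\mu):\Pi\text{ admissible}\big\}=\beta\sup_\phi\big\{-\Lambda_\mu(h_\phi)\big\}.
\end{equation}
Here $\phi$ runs over the bounded Lipschitz maps $\cX\to\mathbb H$, and
\[
h_\phi(x,y)=\begin{cases}\langle\phi(x),R(x,y)\rangle&\text{(directed)},\\ \langle\phi(x),R(x,y)\rangle+\langle\phi(y),R(y,x)\rangle&\text{(undirected)}.\end{cases}
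\]
Lemma \ref{L:dual} shows that the minimum is attained and that the two expressions agree. Since $\Pi=0$ is admissible, $\cG$ is bounded.

On $\cY$ we take $\mathbb H=L^2$ and
\begin{equation}\label{e:Rpath}
R\big((\theta,u),(\theta',u')\big)(t)=u(t)-u(0)-\int_0^tF\big(u(s),u'(s)\big)ds .
\end{equation}
For $\theta\in\cS$ and $\alpha\in\cP(\cY)$, let $\Theta(\theta,\alpha)=(\theta,u)$ be the response to the input $\alpha$, defined by
\[
\dot u(t)=\int F\big(u(t),u'(t)\big)\,\alpha(d\theta',du'),\qquad u(0)=U(\theta).
\]
By Lemma \ref{L:K} there is exactly one nonempty compact set $K\subset\cY$ with $K=\Theta(\cS\times\cP(K))$. It does not depend on the law of the graph. Our main result is the following.

\begin{theorem}\label{T:path}
Assume (A1)--(A3). For every system, $\hat\mu^n_T$ satisfies an LDP on $\cP(\cY)$ with speed $N^2\rho_n$ and good rate function
\begin{equation}\label{e:H}
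H(\mu)=\begin{cases}\cG(\mu)&\text{if $\mu$ has label marginal $\lambda$ and $\mu(K)=1$},\\ \infty&\text{otherwise}.\end{cases}
\end{equation}
For sparse directed graphs, whenever $H(\mu)$ is finite,
\begin{equation}\label{e:closed}
H(\mu)=\iint\cC\,d\lambda^{\otimes2}-\int\max_{\alpha:\,\Theta(\theta_x,\alpha)=x}\exp\big(-\cR(\alpha\|\mu_{\theta_x})\big)\,\mu(dx),
\end{equation}
where $\mu_\theta(dy)=\cC(\theta,\theta_y)\mu(dy)$.
\end{theorem}

In particular the domain of $H$ is the same for directed and undirected graphs. On that domain $H$ is at most $\beta\iint\ell(0,\cC)\,d\lambda^{\otimes2}$, the cost of the empty graph.

On $\cV$ we choose a dense sequence $(g_i)$ in the unit ball of $C_b(\cV)$, and take the square-summable sequence
\begin{equation}\label{e:Rnested}
R(x,y)=\Big(2^{-i}\Big(g_i(y)-\int g_i\,d\alpha_x\Big)\Big)_{i\ge1}
\end{equation}
as the residual. Then $\Pi$ is balanced exactly when $\Pi(dx,dy)=\Pi_1(dx)\alpha_x(dy)$, where $\Pi_1$ is its first marginal. In the undirected case, \eqref{e:G} is thus a minimum over the reversible measures of the Markov kernel $x\mapsto\alpha_x$.

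\begin{theorem}\label{T:nested}
Assume (A1)--(A3). Then $\hat\mu^n_\infty$ satisfies an LDP on $\cP(\cV)$ with speed $N^2\rho_n$. The rate function is good, and it equals $\cG(\mu)$ if $\mu$ has label marginal $\lambda$, and $\infty$ otherwise. For sparse directed graphs and such $\mu$,
\[
\cG(\mu)=\iint\cC\,d\lambda^{\otimes2}-\int\exp\big(-\cR(\alpha_x\|\mu_{\theta_x})\big)\,\mu(dx).
\]
\end{theorem}

The last formula resembles the one in \cite{Mac}. The difference is that the entropy is taken relative to the unknown measure $\mu$, on the space of all types, and not relative to the law of the positions.

\subsection{Competition with Weak Noise}

Let $W^j$ be independent standard Brownian motions in $\RR^d$, independent of the graph, and consider
\begin{equation}\label{e:sde}
du^j=\frac1{\kappa^j}\sum_kw^{jk}F(u^j,u^k)\,dt+\sigma_n\,dW^j,\qquad u^j(0)=U(\theta^j).
\end{equation}
Let $C_0$ be the space of continuous paths $[0,T]\to\RR^d$ starting at zero, and put $\cZ=\cY\times C_0$. A point $x=(\theta,v,\xi)\in\cZ$ represents the path $u_x=v+\xi$, split into its drift and its noise. Define
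\[
x^j=(\theta^j,u^j-\sigma_nW^j,\sigma_nW^j),\qquad\tilde\mu^n=N^{-1}\sum_j\delta_{x^j},\qquad R(x,y)(t)=v(t)-v(0)-\int_0^tF\big(u_x(s),u_y(s)\big)ds .
\]
Let $\cD(u)$ be the closed convex hull in $L^2$ of the functions $F(u(\cdot),u'(\cdot))$ with $u'\in C([0,T],\RR^d)$, and put $K'=\{x\in\cZ:\dot v\in\cD(u_x)\}$. Let $\cA(\xi)=\frac12\|\dot\xi\|_2^2$, which is infinite unless $\xi$ is absolutely continuous with derivative in $L^2$.

\begin{theorem}\label{T:noise}
Assume (A1)--(A3), and suppose that $N\rho_n\sigma_n^2\to\gamma\in(0,\infty)$. For every system, $\tilde\mu^n$ satisfies an LDP on $\cP(\cZ)$ with speed $N^2\rho_n$ and good rate function
\[
H_\gamma(\mu)=\begin{cases}\gamma^{-1}\int\cA(\xi)\,d\mu+\cG(\mu)&\text{if $\mu$ has label marginal $\lambda$ and $\mu(K')=1$},\\ \infty&\text{otherwise}.\end{cases}
\]
\end{theorem}

The LDP for the paths of \eqref{e:sde} follows by contraction under $x\mapsto(\theta,u_x)$.

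Letting $\gamma\to0$ need not recover Theorem \ref{T:path}. Take $d=1$, $U=0$ and $F(u,u')=\sin u'$. Without noise, every particle stays at zero on every graph. With noise, the measure with label marginal $\lambda$ under which $v(t)=t/2$ and $\xi=0$ has a finite cost that does not depend on $\gamma$. The reason is that a vanishing fraction of the particles can be moved by the noise, and the graph can make all the others follow them.

\section{Proof of Theorems \ref{T:path} and \ref{T:nested}}

Assumptions (A1)--(A3) are in force in Sections 3 and 4. We prove both theorems at once. A \emph{rule} consists of a compact metric space $\cX$ with a $1$-Lipschitz label map, a residual $R$, and a continuous map $\Theta:\cS\times\cP(\cX)\to\cX$, such that
\begin{itemize}
\item[(R1)] $\Theta(\theta,\alpha)$ has label $\theta$, and $\sd\big(\Theta(\theta,\alpha),\Theta(\theta,\alpha')\big)\le\frac12d_W(\alpha,\alpha')$;
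\item[(R2)] $x=\Theta(\theta_x,\alpha)$ if and only if $\int R(x,y)\,\alpha(dy)=0$.
\end{itemize}
By Banach's fixed point theorem, on every graph there are unique \emph{states} $x^j\in\cX$ with
\begin{equation}\label{e:states}
x^j=\Theta(\theta^j,\alpha^j),\qquad\alpha^j=\frac1{\kappa^j}\sum_kw^{jk}\delta_{x^k}.
\end{equation}

\begin{lemma}\label{L:K}
For every rule there is a unique nonempty compact set $K$ with $K=\Theta(\cS\times\cP(K))$. It contains the states of every graph.
\end{lemma}
\begin{proof}
This is Hutchinson's argument \cite{Hut}. If two nonempty compact sets are at Hausdorff distance $t$, then every probability measure on one is within Wasserstein distance $t$ of a probability measure on the other. By (R1), the monotone map $\mathcal T(A)=\Theta(\cS\times\cP(A))$ is therefore a contraction for the Hausdorff metric. It has a unique fixed point $K$. The set $A$ of states of a graph satisfies $A\subset\mathcal T(A)$, so $A\subset\mathcal T^m(A)\to K$.
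\end{proof}

\begin{proposition}\label{P:rule}
For every rule, $\mu^n=N^{-1}\sum_j\delta_{x^j}$ satisfies an LDP with speed $s_n$ and the good rate function \eqref{e:H}. For sparse directed graphs, \eqref{e:closed} holds whenever $H(\mu)<\infty$.
\end{proposition}

On $\cV$, Lemma \ref{L:V} shows that $\Theta(\theta,\alpha)=(\theta,\alpha)$ and \eqref{e:Rnested} form a rule, for which $K=\cV$. So the proposition implies Theorem \ref{T:nested}.

For paths, put $\|u\|_*=\sup_{t\le T}e^{-3Lt}|u(t)|$. Give $\cZ$ the metric $\sd(\theta,\theta')+\|v-v'\|_*+\|\xi-\xi'\|_*$, and identify $\cY$ with $\cY\times\{0\}$. With Section 4 in mind, for $\xi\in C_0$ and $\alpha\in\cP(\cZ)$ define $\Theta(\theta,\xi,\alpha)=(\theta,v,\xi)$, where
\[
v(t)=U(\theta)+\int_0^t\!\int F\big(v(s)+\xi(s),u_y(s)\big)\,\alpha(dy)\,ds .
\]
Since $L\int_0^te^{3Ls}ds\le e^{3Lt}/3$, two such solutions satisfy
\[
\|v-v'\|_*\le|U(\theta)-U(\theta')|+\tfrac13\big(\|v-v'\|_*+\|\xi-\xi'\|_*+d_W(\alpha,\alpha')\big).
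\]
Hence
\begin{equation}\label{e:gronwall}
\|v-v'\|_*\le\tfrac32|U(\theta)-U(\theta')|+\tfrac12\|\xi-\xi'\|_*+\tfrac12d_W(\alpha,\alpha').
\end{equation}
With $\xi=\xi'=0$, this gives the continuity of $\Theta$ and (R1) on $\cY$. Property (R2) for \eqref{e:Rpath} is uniqueness for ordinary differential equations. The states are the solutions of \eqref{e:ode}, so the proposition implies Theorem \ref{T:path}. The rest of this section proves the proposition.

\subsection{Duality}

The space $\cX$ need not be compact in Lemmas \ref{L:dual}, \ref{L:upper} and \ref{L:plant}.

\begin{lemma}\label{L:dual}
The minimum in \eqref{e:G} is attained and equals the supremum. In particular $\cG$ is lower semicontinuous.
\end{lemma}
\begin{proof}
We first check that
\begin{equation}\label{e:Jdual}
J(\Pi|\mu)=\sup_{h\in C_b(\cX^2)}\Big\{\int h\,d\Pi-\Lambda_\mu(h)\Big\}.
\end{equation}
Every bounded Borel function is a bounded $(\Pi+\mu^{\otimes2})$-almost everywhere limit of continuous functions, so the supremum may be taken over bounded Borel $h$. If $\Pi$ charges a $\mu^{\otimes2}$-null set, multiples of its indicator make the supremum infinite. Otherwise use $\ell(a,c)=\sup_h\{ah-\Lambda(h,c)\}$: maximize pointwise over $|h|\le k$, and let $k\to\infty$ by monotone convergence.

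The functions $h_\phi$ form a linear subspace $\mathcal L$ of $C_b(\cX^2)$. The functional $\Lambda_\mu$ is convex, continuous and bounded below. Put $S=-\inf_{\mathcal L}\Lambda_\mu$. By the Hahn--Banach separation theorem there is a continuous linear functional $\Pi$ that vanishes on $\mathcal L$ and satisfies
\[
\Pi(h)\le S+\Lambda_\mu(h)\qquad\text{for all }h\in C_b(\cX^2).
\]
If $h\le0$, then $t\Pi(h)\le S$ for all $t>0$, so $\Pi$ is positive. If $h_k\downarrow0$, then $t\lim_k\Pi(h_k)\le S$ for all $t>0$, so $\Pi(h_k)\to0$. By the Daniell--Stone theorem $\Pi$ is a finite Borel measure. Now \eqref{e:Jdual} gives $J(\Pi|\mu)\le S$. It also gives $J(\Pi'|\mu)\ge S$ for every measure $\Pi'$ that annihilates $\mathcal L$.

In the directed case, a measure annihilates $\mathcal L$ exactly when it is balanced. In the undirected case it does so exactly when its symmetrization is balanced, and by convexity symmetrization does not increase $J$. This proves \eqref{e:G}. Finally, each map $\mu\mapsto\Lambda_\mu(h_\phi)$ is continuous.
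\end{proof}

\begin{proof}[Proof of \eqref{e:closed}]
By (R2), the balanced measures with $\Pi_1\ll\mu$ are those of the form $k(x)\mu(dx)\alpha(x,dy)$, where $\Theta(\theta_x,\alpha(x,\cdot))=x$ for $\mu$-almost every $x$ with $k(x)>0$. For $\rho=0$ such a measure has
\[
J(\Pi|\mu)=\iint\cC\,d\lambda^{\otimes2}+\int\Big\{k\log k-k+k\,\cR\big(\alpha(x,\cdot)\|\mu_{\theta_x}\big)\Big\}\,\mu(dx),
\]
where $0\cdot\infty=0$. The minimum of the integrand over $k\ge0$ is $-e^{-\cR}$, attained at $k=e^{-\cR}\le\max\cC$. It remains to minimize $\cR$ over $\alpha$, measurably in $x\in K$. A lower semicontinuous function on a closed subset of a product of two compact metric spaces has a Borel selection of minimizers along the nonempty sections \cite[Proposition 7.33]{BS}. Apply this to $\cR(\alpha\|\mu_{\theta_x})$ on the set $\{(x,\alpha):\Theta(\theta_x,\alpha)=x\}$.
\end{proof}

\subsection{The Upper Bound}

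\begin{lemma}\label{L:upper}
Let $h$ be bounded and uniformly continuous on $\cX^2$, and symmetric in the undirected case. Let $x^j\in\cX$ be functions of the graph, with labels $\theta^j$ and empirical measure $\mu^n$, such that $\sum_{j,k}w^{jk}h(x^j,x^k)=0$ identically. Suppose that, for each $\epsilon>0$, the range of each $x^j$ can be covered by $Q(\epsilon)<\infty$ sets of diameter at most $\epsilon$, where $Q$ does not depend on $j$ or $n$. Then for every Borel set $O\subset\cP(\cX)$,
\[
s_n^{-1}\log\PP(\mu^n\in O)\le\beta\sup_{\mu'\in O}\Lambda_{\mu'}(h)+o(1),
\]
where the $o(1)$ depends only on $h$, $Q$ and the law of the graph.
\end{lemma}
\begin{proof}
Fix $\delta\in(0,1)$. Choose $\epsilon$ so that $h$ oscillates by at most $\delta$ on every product of two sets of diameter at most $\epsilon$. Split the event $\{\mu^n\in O\}$ into at most $Q(\epsilon)^N$ pieces, according to the covering sets that contain the $x^j$. In a nonempty piece fix one configuration $(y^j)$, and let $\mu'\in O$ be its empirical measure.

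Let $\sum'$ run over the independent pairs $j\ne k$, which are ordered in the directed case and unordered otherwise. Everywhere on the piece,
\[
{\sum}'w^{jk}\big(h(y^j,y^k)+\delta\big)\ge{\sum}'w^{jk}h(x^j,x^k)\ge-N\|h\|_\infty .
\]
The coefficients on the left are not random. By the exponential Markov inequality, the logarithm of the probability of the piece is at most
\[
N\|h\|_\infty+{\sum}'\log\Big(1+\rho_n\cC(\theta^j,\theta^k)\big(e^{h(y^j,y^k)+\delta}-1\big)\Big)=\beta s_n\big(\Lambda_{\mu'}(h+\delta)+o(1)\big),
\]
uniformly in $(y^j)$. Since $N=o(s_n)$, the number of pieces is negligible. Finally $\Lambda_{\mu'}(h+\delta)\le\Lambda_{\mu'}(h)+O(\delta)$ uniformly in $\mu'$, and $\delta$ is arbitrary.
\end{proof}

For a rule, (R2) and \eqref{e:states} give $\sum_kw^{jk}R(x^j,x^k)=0$ for every $j$. Hence the lemma applies to every $h_\phi$. Shrinking $O$ to $\mu$ and optimizing over $\phi$ bounds the left side of \eqref{e:local} by $-\cG(\mu)$. The measures with label marginal $\lambda$ that are carried by $K$ form a closed set. By (A1) and Lemma \ref{L:K}, every other measure has a neighborhood that $\mu^n$ avoids for all large $n$. This proves the upper bound in \eqref{e:local}, and also that $H$ is lower semicontinuous.

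\subsection{Planting a Block Model}

In the next lemma the empty sets $A_p$ correspond to small auxiliary blocks, and the matrix $b$ supplies their edges.

\begin{lemma}\label{L:plant}
Let $\mu\in\cP(\cX)$ have label marginal $\lambda$. Let $J(\Pi|\mu)<\infty$, with $\Pi$ symmetric in the undirected case. Let $\epsilon\in(0,1)$, and let $(A_p)_{p\in V}$ be finitely many disjoint Borel sets, possibly empty, with $\sum_p\mu(A_p)=1$. Suppose that all labels in $A_p$ lie within $\epsilon$ of a point $\theta_p\in\cS$.

For every sufficiently small $\delta>0$ there is $\eta_0>0$ with the following property. Let $b$ be a symmetric $V\times V$ matrix with entries in $[0,\eta_0]$, and put
\[
e_{pq}=(1-\delta)^2\,\Pi(A_p\times A_q)+b_{pq},\qquad e_p=\sum_qe_{pq}.
\]
Suppose that every $e_p$ is positive, and put $P_{pq}=e_{pq}/e_p$. Then there are nonrandom partitions $(B_p)_{p\in V}$ of $I_n$, and events $\cE_n$ determined by the graph, such that the following hold.
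\begin{itemize}
\item[(a)] $|B_p|/N\to m_p>(1-\delta)\mu(A_p)$, and $\sd(\theta^j,\theta_p)\le2\epsilon$ for all $j\in B_p$.
\item[(b)] $\varliminf s_n^{-1}\log\PP(\cE_n)\ge-\beta J(\Pi|\mu)-\omega(\epsilon)$, where $\omega$ depends only on $\cC$, $\rho$ and the mass of $\Pi$.
\item[(c)] Let $x^j$ and $z_p$ be any points in a subset of $\cX$ of diameter $D$. Define $\alpha^j$ as in \eqref{e:states}, and put $\alpha_p=\sum_qP_{pq}\delta_{z_q}$ and $\Delta_p=|B_p|^{-1}\sum_{j\in B_p}\sd(x^j,z_p)$. On $\cE_n$, with a nonrandom $o(1)$,
\[
|B_p|^{-1}\sum_{j\in B_p}d_W(\alpha^j,\alpha_p)\le\sum_qP_{pq}\Delta_q+D\,o(1).
\]
\end{itemize}
\end{lemma}
\begin{proof}
\emph{The partition.} The closed balls of radius $\epsilon$ about the $\theta_p$ cover a closed set of full $\lambda$-measure, so they cover $\cS$. Let $\chi_p(\theta)$ be the indicator of the $p$th ball, divided by the number of balls that contain $\theta$. The measures
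\[
\lambda_p=(1-\delta)\,\mu\big(x\in A_p,\ \theta_x\in\cdot\,\big)+\delta\chi_p\lambda
\]
sum to $\lambda$, and $\lambda_p$ is carried by the $p$th ball. Its mass $m_p$ exceeds $(1-\delta)\mu(A_p)$ because $\lambda$ has full support.

By (A1) we can couple a uniform index $\mathbf j\in I_n$ with a label $\boldsymbol\theta$ of law $\lambda$ so that $\mathbb E\,\sd(\theta^{\mathbf j},\boldsymbol\theta)\to0$. Independently for each $j$, place $j$ in $B_p$ with probability $\mathbb E[\frac{d\lambda_p}{d\lambda}(\boldsymbol\theta)\,|\,\mathbf j=j]$. Then $|B_p|/N$ has mean $m_p$ and variance at most $1/N$. The expected fraction of particles that violate the distance bound in (a) is at most the probability that $\sd(\theta^{\mathbf j},\boldsymbol\theta)>\epsilon$, which tends to zero. Fix realizations with $|B_p|/N\to m_p$ and $o(N)$ violations. Moving each violating particle to a block whose ball contains its label gives (a).

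\emph{The change of measure.} Put $a_{pq}=e_{pq}/(m_pm_q)$. Finiteness of $J$ gives $\rho\,\Pi(A_p\times A_q)\le\mu(A_p)\mu(A_q)$, so $\rho a_{pq}<1$ if $\eta_0$ is small. Consider
\[
\Sigma=\sum_{p,q}m_pm_q\,\ell\big(a_{pq},\cC(\theta_p,\theta_q)\big).
\]
Take first $b=0$, and let $\delta\to0$, so that $m_p\to\mu(A_p)$. The terms with $\mu(A_p)\mu(A_q)=0$ have $a_{pq}=0$ and tend to zero. The other terms converge, because $\ell(\cdot,c)$ is continuous on its domain. By Jensen's inequality the limit of $\Sigma$ is at most
\[
\sum_{p,q}\int_{A_p\times A_q}\ell\Big(\frac{d\Pi}{d\mu^{\otimes2}},\cC(\theta_p,\theta_q)\Big)d\mu^{\otimes2}\le J(\Pi|\mu)+\omega(\epsilon).
\]
The last step uses the uniform continuity of $\cC$ and the bound
\begin{equation}\label{e:dc}
|\partial_c\ell(a,c)|=\Big|\frac{1-\rho a}{1-\rho c}-\frac ac\Big|\le\mathrm{const}\,(1+a).
\end{equation}
Taking $\delta$ small and then $\eta_0$ small, we thus have $\Sigma\le J(\Pi|\mu)+\omega(\epsilon)$ and $\sum_{p,q}e_{pq}\le\Pi(\cX^2)+1$.

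For large $n$, let $\mathbb Q$ be the law of the graph of the same kind, directed or undirected, in which $w^{jk}=1$ with probability $\rho_na_{pq}$ for distinct $j\in B_p$ and $k\in B_q$. The relative entropy of a Bernoulli law of mean $\rho_na_{pq}$ with respect to one of mean $\rho_nc$ is $\rho_n(\ell(a_{pq},c)+o(1))$, uniformly in $c$. Using (a) and \eqref{e:dc} again,
\begin{equation}\label{e:entropy}
\cR(\mathbb Q\|\PP)\le\beta s_n\big(J(\Pi|\mu)+\omega(\epsilon)+o(1)\big).
\end{equation}

\emph{The event.} Define
\[
X^j_q=\frac1{N\rho_n}\sum_{k\in B_q}w^{jk},\qquad Y^k_p=\frac1{N\rho_n}\sum_{j\in B_p}w^{jk}.
\]
For $j\in B_p$ and $k\in B_q$, their means under $\mathbb Q$ tend uniformly to $e_{pq}/m_p$ and $e_{pq}/m_q$ respectively. Their variances are $O(1/(N\rho_n))$. Hence there are numbers $\epsilon_n\to0$ such that the event
\[
\cE_n=\Big\{\sum_{p,q}\Big(\sum_{j\in B_p}\Big|X^j_q-\frac{e_{pq}}{m_p}\Big|+\sum_{k\in B_q}\Big|Y^k_p-\frac{e_{pq}}{m_q}\Big|\Big)\le\epsilon_nN\Big\}
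\]
has $\mathbb Q(\cE_n)\to1$. Part (b) follows from \eqref{e:entropy} and the entropy inequality
\[
\log\PP(\cE_n)\ge-\big(\cR(\mathbb Q\|\PP)+\log2\big)/\mathbb Q(\cE_n).
\]

For (c), write $\Delta^k=\sd(x^k,z_q)$ when $k\in B_q$, and $X^j=\sum_qX^j_q=\kappa^j/(N\rho_n)$. Let $j\in B_p$. Moving each $x^k$ to the point $z_q$ of its block gives
\begin{align*}
d_W(\alpha^j,\alpha_p)&\le\frac1{\kappa^j}\sum_kw^{jk}\Delta^k+D\sum_q\Big|\frac{X^j_q}{X^j}-P_{pq}\Big|\\
&\le\frac{m_p}{e_pN\rho_n}\sum_kw^{jk}\Delta^k+\frac{3Dm_p}{e_p}\sum_q\Big|X^j_q-\frac{e_{pq}}{m_p}\Big| .
\end{align*}
In the second line we replaced the denominator $X^j$ by $e_p/m_p$ in both terms, which changes each of them by at most $D|1-X^jm_p/e_p|$. Now average over $j\in B_p$. On $\cE_n$ the last term contributes $D\,o(1)$, and the first contributes
\[
\frac{m_p}{e_p|B_p|}\sum_q\sum_{k\in B_q}Y^k_p\Delta^k=\sum_qP_{pq}\Delta_q+D\,o(1).\qedhere
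\]
\end{proof}

The event $\cE_n$ controls the degrees only on average. This is why $N\rho_n$ may diverge arbitrarily slowly.

\subsection{The Lower Bound}

We return to a rule, and let $D$ be the diameter of $\cX$. Let $H(\mu)<\infty$, and let $\Pi$ attain the minimum in \eqref{e:G}. It is carried by $K^2$. Below, $\omega$ depends only on the rule, $\cC$, $\rho$ and $\Pi$.

Fix $\epsilon\in(0,1)$ and an integer $r$ with $2^{-r}\le\epsilon$. Partition $K$ into finitely many nonempty Borel sets $(A_p)_{p\in Z}$ of diameter at most $\epsilon$; some of them may be $\mu$-null. Pick $z_p\in A_p$, and let $\theta_p$ be its label. By the definition of $K$ there is $\zeta_p\in\cP(K)$ with $z_p=\Theta(\theta_p,\zeta_p)$. The uniform continuity of $R$, the balance of $\Pi$ and (R2) give
\begin{equation}\label{e:approxbal}
\Big\|\sum_q\Pi(A_p\times A_q)R(z_p,z_q)\Big\|\le\omega(\epsilon)\,\Pi_1(A_p),\qquad\Big\|\sum_q\zeta_p(A_q)R(z_p,z_q)\Big\|\le\omega(\epsilon).
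\end{equation}

We apply Lemma \ref{L:plant} with $V=Z\times\{0,\dots,r\}$, calling the second index the layer. Put $A_{(p,0)}=A_p$, and $A_{(p,i)}=\emptyset$ for $i>0$. In every layer put $z_{(p,i)}=z_p$ and $\theta_{(p,i)}=\theta_p$. Take $\delta\le\epsilon$ small enough for the lemma, and $0<\eta\le\min(\eta_0,\epsilon/|Z|)$. Define
\[
b_{(p,i),(q,i+1)}=b_{(q,i+1),(p,i)}=\eta^{r-i}\zeta_p(A_q)\quad(0\le i<r),\qquad b_{(p,r),(p,r)}=\eta,
\]
and let all other entries vanish. The matrix $b$ is symmetric, its entries are at most $\eta$, and its row sums are positive.

Let $i<r$. Row $(p,i)$ of the matrix $e$ has at most three parts. The first comes from $\Pi$, and is present only if $i=0$. The second goes to layer $i+1$, and has mass $\eta^{r-i}$. Both are controlled by \eqref{e:approxbal}. The third goes to layer $i-1$. Its mass is at most $|Z|\eta^{r-i+1}$, which is at most $\epsilon$ times the mass of the second. Therefore
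\[
\Big\|\int R(z_p,y)\,\alpha_{(p,i)}(dy)\Big\|\le\omega(\epsilon)\qquad(i<r).
\]
By compactness, continuity and (R2),
\[
\lim_{t\to0}\ \sup\Big\{\sd\big(x,\Theta(\theta,\alpha)\big):\ \sd(\theta,\theta_x)+\Big\|\int R(x,y)\,\alpha(dy)\Big\|\le t\Big\}=0 .
\]
So for $j\in B_{(p,i)}$ with $i<r$ we have $\sd(z_p,\Theta(\theta^j,\alpha_{(p,i)}))\le\omega(\epsilon)$, and (R1) yields
\[
\sd(x^j,z_p)\le\omega(\epsilon)+\tfrac12d_W(\alpha^j,\alpha_{(p,i)}).
\]

Let $\bar\Delta_i$ be the maximum of $\Delta_{(p,i')}$ over $p\in Z$ and $i'\le i$. By Lemma \ref{L:plant}(c), on $\cE_n$,
\[
\bar\Delta_i\le\omega(\epsilon)+\tfrac12\bar\Delta_{i+1}+o(1)\qquad(i<r).
\]
Nothing is known about the last layer except that $\bar\Delta_r\le D$. This is enough, since iteration gives $\bar\Delta_0\le2\omega(\epsilon)+2^{-r}D+o(1)$. By part (a), for large $n$ the measure $\mu^n$ dominates
\[
(1-\delta)\sum_{p\in Z}\frac{\mu(A_p)}{|B_{(p,0)}|}\sum_{j\in B_{(p,0)}}\delta_{x^j}.
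\]
Hence, on $\cE_n$,
\[
d_W(\mu^n,\mu)\le\bar\Delta_0+\epsilon+\delta D\le\omega(\epsilon)+o(1).
\]
Given a neighborhood $O$ of $\mu$, we thus have $\cE_n\subset\{\mu^n\in O\}$ for small $\epsilon$ and large $n$. Part (b), with $\epsilon\to0$, gives the lower bound in \eqref{e:local}. Since $\cP(\cX)$ is compact, Proposition \ref{P:rule} is proved. \qed

\section{Proof of Theorem \ref{T:noise}}

Note that $\sigma_n\to0$ and $N/\sigma_n^2\sim s_n/\gamma$. We use Schilder's theorem: for a standard Brownian motion $W$, the paths $\sigma_nW$ satisfy an LDP on $C_0$ with speed $\sigma_n^{-2}$ and good rate function $\cA$ \cite[Theorem 5.2.3]{DZ}.

\subsection{Exponential Tightness and the Upper Bound}

Let $[\xi]$ be the H\"older seminorm of exponent $1/3$. By Fernique's theorem, $\mathbb E\,e^{c[W]^2}<\infty$ for some $c>0$. Hence
\[
\PP\Big(\int[\xi]^2d\tilde\mu^n>t\Big)\le e^{-ctN/\sigma_n^2}\big(\mathbb E\,e^{c[W]^2}\big)^N .
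\]
The sets $\{\mu:\int[\xi]^2d\mu\le t\}$ are compact, so $\tilde\mu^n$ is exponentially tight.

The Hausdorff distance in $L^2$ between $\cD(u)$ and $\cD(u')$ is at most $L\|u-u'\|_2$. Uniform convergence of $M$-Lipschitz paths implies weak convergence of their derivatives in $L^2$, and the distance to a closed convex set is weakly lower semicontinuous. Hence $K'$ is closed. Every $x^j$ lies in $K'$. As before, it follows that $H_\gamma$ is lower semicontinuous, and that the upper bound in \eqref{e:local} holds when $\mu$ violates one of the two constraints.

Now fix any $\mu$, a map $\phi$, a number $\delta>0$, and $g\in C_b(C_0)$ with $g\le\cA$. Let $O$ be the neighborhood of $\mu$ on which
\[
\int g(\xi)\,d\mu'>\int g(\xi)\,d\mu-\delta,\qquad\Lambda_{\mu'}(h_\phi)<\Lambda_\mu(h_\phi)+\delta .
\]
Varadhan's lemma \cite[Theorem 4.3.1]{DZ} gives $\sigma_n^2\log\mathbb E\exp(g(\sigma_nW)/\sigma_n^2)\to\sup(g-\cA)\le0$. So $\tilde\mu^n$ satisfies the first condition with probability at most $\exp\{-N\sigma_n^{-2}(\int g\,d\mu-\delta+o(1))\}$. This condition depends only on the noise.

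Given the noise, $x^j$ ranges in $\cY\times\{\sigma_nW^j\}$, which is isometric to the compact set $\cY$. Also $\sum_kw^{jk}R(x^j,x^k)=0$. Thus Lemma \ref{L:upper} applies to $h_\phi$ conditionally on the noise, with an error that does not depend on the noise. Multiplying the two bounds,
\[
\varlimsup_{n\to\infty}s_n^{-1}\log\PP(\tilde\mu^n\in O)\le-\gamma^{-1}\Big(\int g\,d\mu-\delta\Big)+\beta\big(\Lambda_\mu(h_\phi)+\delta\big).
\]
The function $\cA$ is nonnegative and lower semicontinuous, so it is an increasing limit of such functions $g$. Optimizing over $g$, $\phi$ and $\delta$ proves the upper bound.

\subsection{The Lower Bound}

Let $H_\gamma(\mu)<\infty$, and let $\Pi$ attain the minimum in \eqref{e:G}. Let $\cZ_0$ be the set where $d\Pi_1/d\mu$ vanishes. We first approximate $\mu$ by exact solutions of finite forced networks, and then plant these networks.

\emph{Step 1.} Simple functions are dense in $L^2(\mu;L^2)$. So for $i\ge2$ there are Borel maps $x\mapsto(\theta^i_x,v^i_x,\xi^i_x)\in\cZ$, each with finitely many values, such that $\cA(\xi^i_x)<\infty$, $\sd(\theta^i_x,\theta_x)\le1/i$ and
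\[
\int\big(\|\dot v^i_x-\dot v_x\|_2^2+\|\dot\xi^i_x-\dot\xi_x\|_2^2\big)\,\mu(dx)\to0\qquad(i\to\infty).
\]
With $u^i_x=v^i_x+\xi^i_x$, it follows that $\|u^i_x-u_x\|_\infty\to0$ in $\mu$-probability. Intersect the level sets of the $i$th map with $\cZ_0$ and with its complement, and discard the $\mu$-null sets. Call the resulting sets $A_p$ \emph{cells}. Let $(\theta_p,v_p,\xi_p)$ be the value of the map on $A_p$, and put $u_p=v_p+\xi_p$. We suppress $i$ from this notation. We now define a stochastic matrix $P$ and drifts
\[
f_p=\sum_qP_{pq}F\big(u_p(\cdot),u_q(\cdot)\big).
\]

If $A_p$ is disjoint from $\cZ_0$, put $P_{pq}=\Pi(A_p\times A_q)/\Pi_1(A_p)$. The balance of $\Pi$ says that the integral of $\dot v_x-F(u_x,u_y)$ over $A_p\times\cZ$ vanishes. Summing over these cells,
\[
\sum_p\Pi_1(A_p)\|f_p-\dot v_p\|_2\le\int\big(\|F(u^i_x,u^i_y)-F(u_x,u_y)\|_2+\|\dot v^i_x-\dot v_x\|_2\big)\,d\Pi .
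\]
The right side tends to zero, because its integrand is bounded and $\Pi\ll\mu^{\otimes2}$. Outside $\cZ_0$ we have $\mu\ll\Pi_1$. So the function equal to $\|f_p-\dot v_p\|_2$ on $A_p$ tends to zero in $\mu$-measure outside $\cZ_0$.

Suppose instead that $A_p\subset\cZ_0$. Smooth paths starting at $U(\theta_p)$ are dense in $L^2$. We can therefore choose finitely many such paths $u_l$, and positive weights $P_{pl}$ summing to one, with $\|f_p-\dot v_p\|_2\le\mathrm{dist}(\dot v_p,\cD(u_p))+1/i$. Since $\mu(K')=1$, for $\mu$-almost every $x\in A_p$ this is at most
\[
\|\dot v^i_x-\dot v_x\|_2+L\|u^i_x-u_x\|_2+1/i .
\]
We call the new indices $l$ the \emph{leaders} of $p$; different cells have different leaders. For a leader of $p$ put $\theta_l=\theta_p$, $A_l=\emptyset$ and $P_{lp}=1$.

Let $V$ consist of all cells and all leaders, and let the unspecified entries of $P$ vanish. Since $|f_p-\dot v_p|\le2M$, the two cases together show that
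\begin{equation}\label{e:drift}
\sum_{\text{cells }p}\mu(A_p)\|f_p-\dot v_p\|_2^2\to0\qquad(i\to\infty).
\end{equation}
We absorb the remaining error into the noise. For $p\in V$ put
\[
\tilde v_p(t)=U(\theta_p)+\int_0^tf_p(s)\,ds,\qquad\tilde\xi_p=u_p-\tilde v_p,\qquad z_p=(\theta_p,\tilde v_p,\tilde\xi_p),\qquad\alpha_p=\sum_qP_{pq}\delta_{z_q}.
\]
Then $\cA(\tilde\xi_p)<\infty$, and $z_p=\Theta(\theta_p,\tilde\xi_p,\alpha_p)$ exactly. For a cell, the derivative of $\tilde\xi_p$ is $\dot\xi_p+\dot v_p-f_p$. So by \eqref{e:drift} the measures $\mu_i=\sum_p\mu(A_p)\delta_{z_p}$ satisfy
\begin{equation}\label{e:mui}
\mu_i\to\mu\ \text{ weakly},\qquad\int\cA\,d\mu_i\to\int\cA\,d\mu .
\end{equation}

\emph{Step 2.} Apply Lemma \ref{L:plant} with $\epsilon=1/i$. Take $b_{pl}=b_{lp}=\eta_0P_{pl}$ when $l$ is a leader of $p$, and let the other entries of $b$ vanish. Since $\Pi_1(\cZ_0)=0$, the stochastic matrix of the lemma is the matrix $P$ above, whatever the value of $\delta$. By part (a) we can take $\delta$ so small that $\mu_i'=\sum_pm_p\delta_{z_p}$ satisfies $d_W(\mu_i',\mu_i)\le\epsilon$ and $\int\cA\,d\mu_i'\le\int\cA\,d\mu_i+\epsilon$.

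Let $\cE_n'$ be the event that $\|\sigma_nW^j-\tilde\xi_p\|_\infty<\epsilon$ for all $p\in V$ and $j\in B_p$. By independence, Schilder's theorem and part (b),
\begin{equation}\label{e:noiselower}
\varliminf_{n\to\infty}s_n^{-1}\log\PP(\cE_n\cap\cE_n')\ge-\gamma^{-1}\int\cA\,d\mu_i'-\cG(\mu)-\omega(\epsilon).
\end{equation}
On $\cE_n'$, all the $x^j$ and $z_p$ lie in a bounded set that does not depend on $n$. Equation \eqref{e:sde} says that $x^j=\Theta(\theta^j,\sigma_nW^j,\alpha^j)$. So \eqref{e:gronwall} gives
\[
\sd(x^j,z_p)\le\omega(\epsilon)+\tfrac12d_W(\alpha^j,\alpha_p)\qquad(j\in B_p),
\]
where $\omega$ depends only on $U$. By part (c), on $\cE_n\cap\cE_n'$ we have $\max_p\Delta_p\le2\omega(\epsilon)+o(1)$, and hence $d_W(\tilde\mu^n,\mu_i')\le2\omega(\epsilon)+o(1)$. Letting $i\to\infty$ in \eqref{e:noiselower} and using \eqref{e:mui} gives the lower bound in \eqref{e:local}. \qed

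\section{Proof of Theorem \ref{T:transfer} and Proposition \ref{P:counter}}

\subsection{The Space of Types}

\begin{lemma}\label{L:V}
The space $\cV$ is compact and is canonically homeomorphic to $\cS\times\cP(\cV)$. Its topology is generated by a metric that satisfies
\[
\sd(x,y)=\sd(\theta_x,\theta_y)+\tfrac12d_W(\alpha_x,\alpha_y).
\]
\end{lemma}
\begin{proof}
The spaces $\cV_m$ are compact and metrizable, and hence so is $\cV$. A point of $\cV$ is a label together with a consistent sequence of probability measures on the $\cV_m$. By Kolmogorov's extension theorem, the natural continuous map $\cS\times\cP(\cV)\to\cV$ is a bijection. By compactness it is a homeomorphism.

Put $\sd_0(x,y)=\sd(\theta_x,\theta_y)$ and $\sd_{m+1}(x,y)=\sd_0(x,y)+\frac12d_{W,m}(\alpha_x,\alpha_y)$, where $d_{W,m}$ is the Wasserstein pseudometric of $\sd_m$. By induction, $\sd_m$ is a continuous pseudometric that vanishes exactly when the images in $\cV_m$ agree, and $0\le\sd_{m+1}-\sd_m\le2^{-m-1}\mathrm{diam}\,\cS$. The uniform limit is a continuous metric that satisfies the stated identity. By compactness it generates the topology.
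\end{proof}

\subsection{The Push-Forward Map and its Converse}

Fix a system. By \eqref{e:gronwall}, the equation
\begin{equation}\label{e:psi}
\psi(x)=\Theta(\theta_x,\alpha_x\circ\psi^{-1})
\end{equation}
is the fixed point equation of a contraction on the complete space of continuous maps $\cV\to\cY$. Let $\psi$ be its solution. If $x^j$ are the types of a graph, then the points $\psi(x^j)$ solve \eqref{e:ode}. This proves part (i) of Theorem \ref{T:transfer}. The contraction principle gives the `only if' half of part (ii).

For the converse we show that the maps $\psi$ separate the points of $\cV$. Uniqueness in \eqref{e:psi} has two consequences. Systems run side by side form a system, whose map $\psi$ lists the paths of the components. Also, adding coordinates that do not act on the old ones leaves the old coordinates of $\psi$ unchanged.

Call a continuous $g:\cV\to\RR^r$ \emph{computable} if, for every $\tau\in(0,T]$, there is a system in which $r$ specified coordinates of the path $\psi(x)$ equal $g(x)$ throughout $[\tau,T]$, for all $x$. Continuous functions of the label are computable, with $F=0$. Tuples of computable functions are computable.

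If $g$ is computable and $\varphi$ is bounded and Lipschitz, then $x\mapsto\int\varphi(g(y))\,\alpha_x(dy)$ is computable. Indeed, take a system that computes $g$ by time $\tau/2$. Let $\chi$ be a Lipschitz function supported in $[\tau/2,\tau]$ with integral one. Add two coordinates, both starting at zero. The first is a clock $c$, whose component of $F$ is $1$. The component of $F(u,u')$ for the second is $\chi(c)$ times $\varphi$ of the specified coordinates of $u'$. From time $\tau$ on, the second coordinate has the required value.

Suppose that real computable functions $g_1,g_2,\dots$ determine the image of a point in $\cV_m$; such functions exist for $m=0$. The law of $(g_i(y))_{i\ge1}$ under $\alpha_x$ then determines the image of $\alpha_x$ in $\cP(\cV_m)$. This law is in turn determined by countably many integrals $\int\varphi(g_1,\dots,g_r)\,d\alpha_x$ with $\varphi$ bounded and Lipschitz. So countably many computable functions determine the image of $x$ in $\cV_{m+1}$. By induction, countably many systems separate the points of $\cV$.

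Let $\psi_m$ be the map of the first $m$ of these systems, run side by side. By compactness $\cV$ is the projective limit of the sets $\psi_m(\cV)$, and so $\cP(\cV)$ is the projective limit of the compact spaces $\cP(\psi_m(\cV))$. By hypothesis, each $\hat\mu^n_\infty\circ\psi_m^{-1}$ satisfies an LDP with speed $s_n$. This LDP restricts to the closed set $\cP(\psi_m(\cV))$, where its rate function is good. The Dawson--G\"artner theorem \cite[Theorem 4.6.1]{DZ} states that LDPs with good rate functions for all the projections imply an LDP on the projective limit. This completes the proof of Theorem \ref{T:transfer}. \qed

\subsection{One Level of Nesting is Not Enough}

We prove Proposition \ref{P:counter}. Let $I_n=\{-n,\dots,n\}$, $\cS=[-\pi,\pi]$ and $\theta^j=2\pi j/N$. Take $d=3$ and
\[
U(\theta)=(\theta,0,0),\qquad F(u,u')=\big(0,\ \cos u_1',\ \max(-T,\min(u_2',T))\big).
\]
Give particle $j$ the hidden sign $\varsigma_j=(-1)^j$. Fix $b\in\{0,\frac12\}$. For large $n$, keep the loops and sample the other directed edges independently, with
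\[
\PP(w^{jk}=1)=N^{-1/2}\big(1+\tfrac12\varsigma_j\cos\theta^k\big)\big(1+b\,\varsigma_j\varsigma_k\big).
\]
The expected degrees are of order $N^{1/2}$. Apply Bernstein's inequality and the Borel--Cantelli lemma to a countable dense set of test functions. Almost surely, and uniformly in $j$, the empirical law of $(\theta^k,\varsigma_k)$ over the neighbors $k$ of $j$ approaches the law with density
\[
\big(1+\tfrac12\varsigma_j\cos\theta\big)\big(1+b\,\varsigma_j\varsigma\big)
\]
with respect to the uniform law on $[-\pi,\pi]\times\{-1,1\}$. For each $b$, fix one such sequence of graphs.

The $\theta$-marginal of this law does not depend on $b$. So $\hat\mu^n_1$ has the same limit along both sequences. On the other hand, integrating \eqref{e:ode} gives, uniformly in $j$ and $t\le T$,
\[
u^j(t)=\big(\theta^j,\ \varsigma_jt/4,\ b\,\varsigma_jt^2/8\big)+o(1).
\]
The empirical measures of the paths therefore converge to limits $\nu_0\ne\nu_{1/2}$.

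Use $b=0$ for even $n$ and $b=\frac12$ for odd $n$. Then $\hat\mu^n_1$ converges. It satisfies an LDP at every speed, with the rate function that vanishes at the limit and is infinite elsewhere. Suppose that the path measures satisfied an LDP with a rate function $H$. Let $O$ be an open ball about $\nu_0$ whose closure omits $\nu_{1/2}$. The upper bound on a smaller closed ball, along even $n$, forces $\inf_OH=0$. The lower bound, along odd $n$, forces $\inf_OH=\infty$. This is a contradiction. \qed

\end{document}
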